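\documentclass{article}
\usepackage{amsthm,amsfonts,amsmath,amssymb}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\eps}{\varepsilon}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\OO}{\mathbb{O}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\XX}{\mathbb{X}}
\renewcommand{\SS}{\mathbb{S}}
\newcommand{\pos}[1]{\left[#1\right]^+}

\title{An Optimal Approximation for $k$-Median in Parallel:\\ The Power of Anchors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The factor-$2$ barrier for metric $k$-median fell in 2026. Buhai et al.\ obtained the ratio $1.95$, and OpenAI obtained $1+2/e+\eps$, which is optimal unless $\mathsf P=\mathsf{NP}$. These algorithms are sequential: they rely on a greedy process or on an exact solution of a linear program.

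We show that the optimal ratio can be attained in parallel, for every $k$ and with no extra centers. For each fixed $\eps>0$ we give a deterministic $(1+2/e+\eps)$-approximation in $\mathsf{NC}^2$. A randomized version has depth $O(\log^2 n)$ and work $O(n^2\log^3 n)$, nearly linear in the size of the distance matrix.

The algorithm first computes a set of \emph{anchors}. Some near-optimal solution differs from it in a number of centers proportional to the number of centers that the instance can spare. We then solve the relaxation and round it with errors proportional to the distance from the anchors, so the spare centers pay for all errors. The constant $1+2/e$ comes from OpenAI's comparison inequality.
\end{abstract}

\section{Introduction}

An instance of metric $k$-median consists of clients $D$, facilities $\FF$, a rational metric $d$ on $D\cup\FF$, and an integer $k\ge1$. A solution is a set $\SS\subseteq\FF$ of at most $k$ centers, and its cost is
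\[
 \cost(\SS)=\sum_{j\in D}d(j,\SS),\qquad\text{where } d(j,\SS)=\min_{i\in\SS}d(i,j).
\]
We write $\opt$ for the least cost and $n=|D|+|\FF|$. No polynomial-time algorithm has a constant ratio below $1+2/e\approx1.736$ unless $\mathsf P=\mathsf{NP}$~\cite{Fei98,GK99,JMS02}.

The upper bound approached this value slowly. Lagrangian relaxation gave the ratios $6$ and $4$~\cite{JV01,JMS02}, and local search gave $3+\eps$~\cite{AGK04}. Li and Svensson~\cite{LS16} showed that a constant number of extra centers can be removed at almost no cost, and reached $2.732+\eps$. The ratio $2+\eps$ was obtained from a log-adaptive greedy algorithm~\cite{CGLSS25}, and again by iterative randomized rounding~\cite{BGH26a}.

Several groups then went below $2$. Buhai et al.~\cite{BCF26a,BCF26b} changed the bids of the greedy algorithm and obtained a randomized polynomial-time $1.95$-approximation. Byrka et al.~\cite{BGH26b} obtained $1.9999$ by rounding. OpenAI~\cite{OAI26} analyzed a new variant of iterative rounding and obtained a deterministic polynomial-time $(1+2/e+\eps)$-approximation.

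So the constant can no longer be lowered, but the resources needed to reach it can. The greedy algorithms have few phases, yet they open the facilities of a phase one after another. The rounding algorithms begin by solving a linear program exactly. The usual parallel substitutes for these steps make small relative errors, and an error of $\eps k$ in the number of centers is too much: if the input consists of $k$ distant clusters, closing one center can raise the cost by any factor. We know of no algorithm of polylogarithmic depth with ratio below $2$. Does parallelism force a loss in the ratio? We show that it does not.

\subsection{Our Contribution}

A \emph{round} is a computation by a uniform threshold circuit of constant depth and polynomial size. Sorting and taking sums are typical examples.

\begin{theorem}\label{thm:main}
For every fixed $\eps>0$, there is a deterministic $(1+2/e+\eps)$-approximation algorithm for metric $k$-median that opens at most $k$ centers and runs in $O_\eps(\log n)$ rounds. In particular, it runs in $\mathsf{NC}^2$.
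\end{theorem}

This implies the main theorems of~\cite{BCF26a} and~\cite{OAI26}. It also gives the same ratio in deterministic space $O(\log^2N)$ on inputs of $N$ bits. The degree of the polynomial in Theorem~\ref{thm:main} depends on $\eps$. With randomness, the work is nearly linear in the number of distances.

\begin{theorem}\label{thm:work}
For every fixed $\eps>0$, there is a randomized parallel algorithm with depth $O_\eps(\log^2n)$ and work $O_\eps(n^2\log^3n)$ that opens at most $k$ centers and, with probability at least $2/3$, has cost at most $(1+2/e+\eps)\opt$.
\end{theorem}

In Theorem~\ref{thm:work}, arithmetic operations, comparisons and biased coin flips have unit cost. The work is optimal up to logarithmic factors as a function of $n$, since constant-factor approximation needs $\Omega(n^2)$ distance queries in the worst case~\cite{MP04}.

Let $t$ be, roughly, the number of centers that can be given up at an extra cost of $O(\eps)\,\opt$. Both algorithms have three steps.
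\begin{enumerate}[(i)]
\item \emph{Anchoring.} With one maximal independent set computation we find a set $\BB\subseteq\FF$ such that some near-optimal solution with $k-\lfloor t/2\rfloor$ centers differs from $\BB$ in only $O_\eps(t)$ centers (Theorem~\ref{thm:anchor}). If $t$ is bounded by a constant, we search for this difference directly.
\item \emph{Solving the relaxation.} We apply multiplicative updates to the amounts added to and removed from $\BB$. After $O_\eps(\log n)$ updates we have a fractional solution $y$ of near-optimal cost with $\|y-\one_\BB\|_1=O_\eps(t)$. The error in its mass is $O(\eps t)$ rather than $O(\eps k)$ (Theorem~\ref{thm:lp}).
\item \emph{Rounding.} We round $y$ in constantly many batches. The expected number of extra centers is a constant plus a small multiple of $\sum_iy_i(1-y_i)$, and this sum is $O_\eps(t)$ (Theorem~\ref{thm:round}). The spare centers absorb the excess.
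\end{enumerate}

\paragraph{What is borrowed.}
Iterative rounding, its execution in batches, and the splitting of large operations are due to Byrka et al.~\cite{BGH26a,BGH26b}. The update rule, the client potential and the inequality that yields $1+2/e$ are due to OpenAI~\cite{OAI26}, whose algorithm is also derandomized by enumerating constantly many batches. We use these as presented by Hajiaghayi, Mahdian and Mirrokni~\cite{HMM26}, and we quote the inequality (Theorem~\ref{thm:compare}) without proof. The division into instances that can spare centers and stable instances comes from~\cite{ABS10,LS16,CGLSS25}, and our pairing of anchors with optimal centers resembles an argument of Fichtenberger et al.~\cite{FLNS21}. What we add is the parallel anchoring, a solver whose error is relative to the anchors, and a rounding whose error is relative to fractionality. The last of these removes the need to first put the fractional solution on a grid.

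\subsection{Further Related Work}

\paragraph{Parallel clustering.}
Blelloch and Tangwongsan~\cite{BT10} gave constant-factor algorithms of polylogarithmic depth for facility location and $k$-center. Their $(5+\eps)$-approximation for $k$-median has depth that grows with $k$. Tree embeddings give an $O(\log k)$-approximation in polylogarithmic depth~\cite{BGT12}.

\paragraph{Parallel linear programming.}
Packing and covering programs can be solved in polylogarithmic depth up to a factor $1+\eps$~\cite{LN93,You01}. As explained above, such an error in the cardinality constraint cannot be afforded here.

\subsection{Outline}
Section~\ref{sec:prelim} fixes notation. Sections~\ref{sec:anchor}, \ref{sec:lp} and~\ref{sec:round} carry out the three steps, and Section~\ref{sec:final} derives both theorems from them. Two longer proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

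We write $\pos{x}=\max\{x,0\}$, $|y|=\sum_iy_i$, and $d(j,\emptyset)=\infty$. The set of clients within distance $r$ of a point $p$ is $D(p,r)$. For $y\in\mathbb R_{\ge0}^\FF$, the mass within distance $r$ of $p$ is $y(p,r)$. The optimal cost with $\ell$ centers is $\opt_\ell$, and $\opt_\ell=\infty$ for $\ell\le0$.

We assume that $n\ge3$, that distinct facilities are at positive distance, that $k\le|\FF|$, and that $\opt>0$. The case $\opt=0$ is solved by opening the facilities on which clients lie. We take $1/\eps$ to be a sufficiently large integer and prove the ratio $1+2/e+O(\eps)$. Constants in $O(\cdot)$ are absolute.

\paragraph{Penalties.}
For a point $j$ with a penalty $\pi_j>0$, define
\[
 \psi_j(y)=\int_0^{\pi_j}\pos{1-y(j,r)}\,dr.
\]
This is the least cost of assigning one unit of $j$ to the mass $y$, where unassigned mass costs $\pi_j$ per unit. It is convex in $y$ and does not change when the coordinates of $y$ are truncated at $1$. We identify a set with its indicator vector, so $\psi_j(\SS)=\min\{\pi_j,d(j,\SS)\}$.

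\paragraph{Rounds.}
Iterated sums and products, division, comparison and sorting of binary numbers each take one round~\cite{HAB02}. A round has Boolean circuits of logarithmic depth. A maximal independent set can be found deterministically in $O(\log n)$ rounds, since each phase of Luby's algorithm~\cite{Lub86} tries all points of a polynomial sample space and keeps the best. We use the following form of pairwise independence.

\begin{lemma}\label{lem:pairwise}
For rationals $p_1,\dots,p_N\in[0,1]$ there are pairwise independent events with these probabilities whose joint outcomes of positive probability can be listed in $O(1)$ rounds.
\end{lemma}
\begin{proof}
Take $(X,Y)$ uniform in the unit square, and let event $e$ be $(X+eY)\bmod1<p_e$. These events are pairwise independent. The outcome is constant on each cell of an arrangement of $O(N^2)$ lines, which includes the sides of the square. Sort the heights of all crossing points in the square and draw a horizontal line midway between consecutive distinct heights. On each such line, take the midpoints between consecutive crossings. This gives a point in every cell.
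\end{proof}

\section{Anchoring the Instance}\label{sec:anchor}

The algorithm guesses a number $W$ with $\opt\le W\le2\opt$, and the least power of two $t\ge1$ with
\begin{equation}\label{eq:t}
 \opt_{k-t}>\opt+1000\,\eps W.
\end{equation}
Note that $t\le2k$. Put $s=\lfloor t/2\rfloor$, so that $\opt_{k-s}\le\opt+1000\eps W$. Until Section~\ref{sec:final} we assume that both guesses are correct.

\begin{theorem}\label{thm:anchor}
There is an integer $K=O(\eps^{-4})$ such that the following can be computed in $O(\log n)$ rounds: sets $\BB\subseteq\FF$ and $D_0\subseteq D$, a number $\kappa\ge0$, and a weight $w_j$ and a penalty $\pi_j$ for each $j$ in the disjoint union $J=D_0\sqcup\BB$, with $w_j=1$ on $D_0$. With $\Psi(y)=\sum_{j\in J}w_j\psi_j(y)$, they have these properties.
\begin{enumerate}[(a)]
\item $\sum_{j\in D_0}\pi_j\le KW$, and $w_b\pi_b\le KW/t$ for each $b\in\BB$. Every penalty is at least $\eps W/(tn)$.
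\item Some nonempty $\OO'\subseteq\FF$ has $|\OO'|\le k-s$, $|\OO'\triangle\BB|\le Kt$, and $\kappa+\Psi(\OO')\le\opt+O(\eps W)$.
\item Any $\SS\subseteq\FF$ can be \emph{repaired} in $O(1)$ rounds: by adding at most $2\eps t(\kappa+\Psi(\SS))/W$ facilities, we obtain a set of cost at most $\kappa+\Psi(\SS)$.
\end{enumerate}
\end{theorem}

Thus each $b\in\BB$ is both a facility and a weighted client at that facility.

\subsection{Choosing the Anchors}

We use radii in the style of Mettu and Plaxton~\cite{MP03} and treat all scales at once, as in~\cite{BHP12}. Let $f=\eps W/t$. The \emph{radius} $\rho_j$ of a client $j$ is the least $\rho\in\{f,f/2,f/4,\dots\}$ with $\rho\,|D(j,\rho)|\ge f$. Then $\rho_j\ge f/n$, and
\begin{equation}\label{eq:radius}
 r\,|D(j,r)|\ge f\quad\Longrightarrow\quad\rho_j\le2r.
\end{equation}
In particular, $\rho_j\le2(d(j,c)+\rho_c)$ for all clients $j$ and $c$.

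\begin{lemma}\label{lem:radii}
Let $N$ be a nonempty set of clients, $o$ a point, and $\gamma=\sum_{j\in N}d(j,o)$. Then $\rho_j\le2d(j,o)+4(\gamma+f)/|N|$ for all $j\in N$. Hence $\sum_{j\in N}\rho_j\le6\gamma+4f$.
\end{lemma}
\begin{proof}
At least half of $N$ lies within $2\gamma/|N|$ of $o$. Apply~\eqref{eq:radius} with $r=d(j,o)+2(\gamma+f)/|N|$.
\end{proof}

A client $c$ is \emph{eligible} if no client within distance $20\rho_c$ has a smaller radius. Join two eligible clients if they have the same radius $\rho$ and are within distance $20\rho$. The set $C$ of \emph{anchors} is a maximal independent set of this graph. It has two properties.
\begin{enumerate}[({A}1)]
\item Distinct anchors satisfy $d(c,c')>20\max\{\rho_c,\rho_{c'}\}$. So the balls of radius $10\rho_c$ around the anchors are disjoint.
\item Every client $j$ has an anchor $c$ with $\rho_c\le\rho_j$ and $d(j,c)\le40\rho_j$.
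\end{enumerate}
For (A2), move from $j$ to nearby clients of smaller radius until an eligible one is reached, and then to an equal or adjacent anchor. The total distance is at most $20\rho_j(1+1/2+\cdots)$.

\begin{lemma}\label{lem:many}
$|C|\ge k-2t/\eps$.
\end{lemma}
\begin{proof}
Take an optimal solution with exactly $k$ centers. At most $W/f=t/\eps$ of its clusters cost more than $f$. Let $o$ be a center whose cluster $N$ is nonempty and costs at most $f$. The client $j\in N$ nearest to $o$ has $d(j,o)\le f/|N|$, and $\rho_j\le10f/|N|$ by Lemma~\ref{lem:radii}. So $d(o,C)\le401f/|N|$.

Group these centers by their nearest anchor, and in each group keep the center closest to the anchor. The cluster of any other member $o$ can be moved to the kept center at a cost of at most $2|N|\,d(o,C)\le802f$. Centers with empty clusters can be dropped for free. If $t$ centers could be dropped in these ways, then $\opt_{k-t}\le\opt+802\eps W$, contrary to~\eqref{eq:t}. Hence $k\le|C|+t/\eps+t$.
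\end{proof}

For an anchor $c$, let $N_c=D(c,3\rho_c)$. Let $b_c$ be a facility minimizing $\sum_{j\in N_c}d(j,b_c)$, and let $\kappa_c$ be this minimum. The anchor is \emph{tight} if $\kappa_c\le\eps^2f$. In that case one of the at least $f/\rho_c$ clients in $D(c,\rho_c)$ is within $\eps^2\rho_c$ of $b_c$. So $d(c,b_c)\le2\rho_c$, and different tight anchors have different facilities $b_c$. Define
\[
 \BB=\{b_c:c\text{ tight}\},\qquad D_0=D\setminus\bigcup_{c\text{ tight}}N_c,\qquad \kappa=\sum_{c\text{ tight}}\kappa_c.
\]
With $L=\eps^{-2}$, put $\pi_j=2L\rho_j+d(j,\FF)$ for every $j\in D$. For $b=b_c\in\BB$, put $w_b=|N_c|$ and $\pi_b=17L\rho_c$.

\subsection{Proof of Theorem~\ref{thm:anchor}}

The independent set takes $O(\log n)$ rounds, and everything else takes $O(1)$ rounds.

\paragraph{Property (b).}
Let $\OO$ be an optimal solution with $k-s$ centers, so $\cost(\OO)\le2W$. An anchor $c$ is \emph{paired} if exactly one center $o_c\in\OO$ lies within $10\rho_c$ of it, and $d(c,o_c)\le2\rho_c$. If no center lies within $2\rho_c$ of $c$, then the clients of $D(c,\rho_c)$ pay at least $f$. This happens for at most $2t/\eps$ anchors. By Lemma~\ref{lem:many}, at least $k-4t/\eps$ anchors remain. Each has its own center, so at most $4t/\eps$ of them have a second center within $10\rho_c$. Thus at most $6t/\eps$ anchors are unpaired, and at least $k-8t/\eps$ are paired.

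If $c$ is paired, the clients of $N_c$ are within $5\rho_c$ of $o_c$ and farther than $7\rho_c$ from all other centers. So $o_c$ serves them, and the numbers $\kappa'_c=\sum_{j\in N_c}d(j,o_c)\ge\kappa_c$ sum to at most $2W$. Every client outside $N_c$ is farther than $\rho_c$ from $o_c$.

Call $c$ \emph{good} if it is tight, paired, and $\kappa_c'\le\eps f$. At most $6t/\eps+2t/\eps^2$ tight anchors are not good. A paired anchor that is not good has $\kappa_c'>\eps^2f$, so there are at least $k-O(t/\eps^3)$ good anchors. Obtain $\OO'$ from $\OO$ by replacing $o_c$ with $b_c$ for each good $c$. Then $|\OO'|\le k-s$ and $|\OO'\triangle\BB|=O(t/\eps^3)$.

For good $c$ we have $d(o_c,b_c)\le(\kappa_c+\kappa_c')/|N_c|\le2\eps\rho_c$. Hence $d(j,\OO')\le(1+2\eps)d(j,\OO)$ for every client $j$ outside the sets $N_c$ of good anchors. A good anchor contributes $\kappa_c\le\kappa_c'$ to $\kappa+\Psi(\OO')$. Any other tight anchor contributes at most
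\[
 \kappa_c+|N_c|\,d(b_c,\OO')\le2\kappa_c+\sum_{j\in N_c}d(j,\OO').
\]
Therefore $\kappa+\Psi(\OO')\le(1+2\eps)\cost(\OO)+2\eps^2f\cdot O(t/\eps^2)\le\opt+O(\eps W)$.

\paragraph{Property (a).}
If $j\in D_0$ is served in $\OO$ by $o_c$ with $c$ good, then $\rho_j\le2(d(j,o_c)+3\rho_c)\le8d(j,\OO)$. Lemma~\ref{lem:radii} applies to each of the other $O(t/\eps^3)$ clusters of $\OO$. Together these give $\sum_{j\in D_0}\rho_j=O(W+ft/\eps^3)=O(W/\eps^2)$, and so $\sum_{j\in D_0}\pi_j=O(W/\eps^4)$.

For tight $c$, eligibility and Lemma~\ref{lem:radii} give $|N_c|\rho_c\le\sum_{j\in N_c}\rho_j\le5f$. So $w_b\pi_b\le85Lf=85W/(\eps t)$. The lower bound on the penalties follows from $\rho_j\ge f/n$.

\paragraph{Property (c).}
For each anchor $c$ with $d(c,\SS)>L\rho_c$, add the facility nearest to $c$. Let $j$ be a client and $c$ its anchor from (A2). After the repair, $j$ has an open facility within distance
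\[
 d(j,c)+\max\{L\rho_c,d(c,\FF)\}\le(L+80)\rho_j+d(j,\FF)\le\pi_j.
\]
So the new cost is at most $\Sigma=\sum_{j\in D}\min\{\pi_j,d(j,\SS)\}$. If $c$ is tight and $j\in N_c$, then $\rho_j\le8\rho_c$ and $d(j,\FF)\le5\rho_c$, so $\pi_j\le\pi_{b_c}$. The term of $j$ in $\Sigma$ is then at most $d(j,b_c)+\psi_{b_c}(\SS)$. This shows $\Sigma\le\kappa+\Psi(\SS)$.

If a facility is added for $c$, each $j\in D(c,\rho_c)$ has $\rho_j\ge\rho_c$ and contributes at least $(L-1)\rho_c$ to $\Sigma$. So at most $\Sigma/((L-1)f)\le2\eps t\Sigma/W$ facilities are added. \qed

\section{Solving the Relaxation in Logarithmically Many Rounds}\label{sec:lp}

\begin{theorem}\label{thm:lp}
In $O_\eps(\log n)$ rounds we can compute $y\in[0,1]^\FF$ with
\[
 \Psi(y)\le\Psi(\OO')+\eps W,\qquad |y|\le k-s+O(\eps t),\qquad \|y-\one_\BB\|_1\le K't,
\]
where $K'=O(K/\eps)$.
\end{theorem}

\subsection{The Algorithm}

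Set
\[
 G=\frac{2K^2W}{\eps t},\qquad k'=k-s+\eps t,\qquad \eta=\frac{\eps^2}{32K^3},\qquad T=\eta^{-2}\lceil\log_2n\rceil.
\]
We maintain $y=\one_\BB+p-u$, where $p\in\mathbb R_{>0}^\FF$ is the added mass and $u\in(0,1]^\BB$ is the removed mass. All coordinates of $p$ and $u$ start at $1/n$. Repeat the following $T$ times.
\begin{enumerate}
\item For each $j\in J$, let $\alpha_j$ be the smaller of $\pi_j$ and $\inf\{r\ge0:y(j,r)\ge1\}$.
\item For each $i\in\FF$, compute the total bid $g_i=\sum_{j\in J}w_j\pos{\alpha_j-d(i,j)}$ and its clipped value $\tilde g_i=\min\{g_i,G\}$.
\item Set the price $\lambda=G$ if $|y|>k'$, and $\lambda=0$ otherwise. Let $h_i=(\tilde g_i-\lambda)/G\in[-1,1]$.
\item Update $p_i\gets p_i(1+\eta(h_i-\eta))$ and $u_b\gets\min\{1,\,u_b(1+\eta(-h_b-\eta))\}$.
\end{enumerate}
Let $\bar p,\bar u,\bar y$ be the averages of the vectors at the starts of the $T$ iterations. Output $\bar y$ with its coordinates truncated at $1$.

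An iteration takes $O(1)$ rounds. Each $\alpha_j$ is a distance or a penalty, so all the $h_i$ have one fixed common denominator. Each coordinate of $p$ and $u$ is a product of at most $T+1$ numbers of polynomial length, and hence has polynomial length.

\subsection{Clipping the Bids}

Clipping is what keeps the number of iterations small. It does no harm, because a center that collects very large bids can be replaced by several copies, and few copies are needed in total.

\begin{lemma}\label{lem:clip}
There is $y^*=\one_\BB+p^*-u^*$ with $p^*\in[0,n]^\FF$, $u^*\in\{0,1\}^\BB$ and $|p^*|+|u^*|\le2Kt$, such that in every iteration
\[
 \Psi(y)+G\pos{|y|-k'}\le\Psi(\OO')+G\,\langle y^*-y,h\rangle.
\]
\end{lemma}
\begin{proof}
Assign each $j\in J$ to its nearest center in $\OO'$. Let $\Pi_o$ be the sum of $w_j\pi_j$ over the clients assigned to $o$. Put $y^*_o=\max\{1,\Pi_o/G\}$ for $o\in\OO'$, and $y^*=0$ elsewhere. A client $b\in\BB\cap\OO'$ is assigned to itself and adds at most $G$ to $\Pi_b$. By Theorem~\ref{thm:anchor}, the other clients add at most $KW+Kt\cdot KW/t\le\eps tG$ in total. So $\sum_{o\in\OO'}(y_o^*-1)\le\eps t$ and $|y^*|\le k'$. Take $u^*=\one_{\BB\setminus\OO'}$ and $p^*=y^*-\one_{\BB\cap\OO'}$.

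The clients assigned to $o$ bid at most $\min\{g_o,\Pi_o\}\le y_o^*\tilde g_o$ for it. Since $\alpha_j\le\psi_j(\OO')+\pos{\alpha_j-d(j,\OO')}$, this gives $\sum_jw_j\alpha_j\le\Psi(\OO')+\langle y^*,\tilde g\rangle$. Also $\psi_j(y)=\int_0^{\alpha_j}(1-y(j,r))\,dr$, so
\[
 \Psi(y)=\sum_jw_j\alpha_j-\langle y,g\rangle\le\Psi(\OO')+\langle y^*-y,\tilde g\rangle.
\]
Finally, add the inequality $G\pos{|y|-k'}\le\lambda(|y|-|y^*|)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lp}}

We use the standard analysis of product updates~\cite{CMS07}, one coordinate at a time. Let $v_1,\dots,v_{T+1}$ be the values of a coordinate of $p$ or $u$, and let $v^*$ be its value in $p^*$ or $u^*$. Its $\tau$-th multiplier is $1+x_\tau$ with $x_\tau=\eta(\ell_\tau-\eta)$, where $\ell_\tau$ is $h_i$ or $-h_b$, respectively.

The function $\chi(v)=v-v^*\ln v$ increases for $v\ge v^*$, so capping $u_b$ at $1$ does not increase it. Since $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$,
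\[
 \chi(v_{\tau+1})-\chi(v_\tau)\le(v_\tau-v^*)x_\tau+4\eta^2v^*.
\]
Moreover $\chi(v_1)-\inf\chi\le1/n+2v^*\ln n$, as $v^*\le n$. Summing over $\tau$ and dividing by $\eta T$ yields
\[
 \frac1T\sum_{\tau=1}^T(v^*-v_\tau)\ell_\tau+\eta\bar v\le7\eta v^*+\frac\eta n.
\]
Add these inequalities over the at most $2n$ coordinates. By Lemma~\ref{lem:clip} and convexity,
\[
 \Psi(\bar y)+G\pos{|\bar y|-k'}+\eta G(|\bar p|+|\bar u|)\le\Psi(\OO')+16\eta GKt=\Psi(\OO')+\eps W.
\]
The right side is $O(W)$, and the three terms on the left are nonnegative. They give the three claims for $\bar y$, in order. Truncation preserves all three. \qed

\section{Rounding in Constantly Many Rounds}\label{sec:round}

The \emph{fractionality} of $y\in[0,1]^\FF$ is $\mu(y)=\sum_iy_i(1-y_i)$. This section does not use the anchors, and its parameters $\eta$, $\lambda$ and $T$ are unrelated to those of Section~\ref{sec:lp}.

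\begin{theorem}\label{thm:round}
For every $\delta>0$ there is a constant $C_\delta$ with the following property. Given a rational $y\in[0,1]^\FF$ and clients with penalties, there is a random set $\SS\subseteq\FF$ such that
\begin{enumerate}[(a)]
\item $\E\pos{|\SS|-|y|}\le\delta\mu(y)+C_\delta$;
\item $\E\,\psi_j(\SS)\le(1+2/e)\,\psi_j(y)+\delta\pi_j\,(1-y(j,0))$ for every client $j$.
\end{enumerate}
All sets in the support of $\SS$ can be listed in $O_\delta(1)$ rounds.
\end{theorem}

The factor $1-y(j,0)$ in (b) matters. The total penalty of the clients in $\BB$ can be far larger than $\opt$, but nearly all of their mass is already open.

\subsection{The Algorithm}

Following~\cite{OAI26,HMM26}, for $v,m\in[0,1]$ let
\[
 A(v)=1+2\int_0^1(1-e^{-\sigma v})\,d\sigma,\qquad a(v,m)=A(v)+A'(v)(m-v).
\]
The function $A$ is smooth and concave, with $A(0)=1$, $A(1)=1+2/e$, and $1/2<A'\le1$. Hence $1\le a(v,m)\le2$. It satisfies
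\begin{equation}\label{eq:ode}
 (1+v)A(v)+vA'(v)=1+3v.
\end{equation}

We choose a large integer $\lambda$ and then a much larger integer $1/\eta$, both depending only on $\delta$. Add a dummy facility $*$ whose distance to every point is one number, larger than all distances and penalties. It always has mass $z_*=1$ and is never opened. A \emph{source} is an element of $\FF\cup\{*\}$. The quantities $|z|$ and $\mu(z)$ omit the dummy.

Start with $z=y$ and $\SS=\emptyset$. For $\tau=1,\dots,T=\lambda/\eta$, perform the following \emph{stage}. In it, $v=v_\tau=(1+\eta)^{-\tau}$ and $P=A'(v)/2$, and $\hat P\in[P-\eta,P]$ is a fixed positive rational.
\begin{enumerate}
\item For each $i\in\FF$ with $z_i<1$, find the least $r_i>0$ for which the numbers
\[
 q_{hi}=\min\bigl\{1,\ \pos{1-d(h,i)/r_i}/\hat P\bigr\}
\]
satisfy $\sum_hz_hq_{hi}=1$, the sum being over all sources. If $z_i=1$, put $r_i=0$, $q_{ii}=1$, and $q_{hi}=0$ for $h\ne i$.
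\item The \emph{load} of a set $\GG\subseteq\FF$ for a source $h$ is $\sum_{i\in\GG\setminus\{h\}}z_iq_{hi}$. Let $\mathrm{out}_h$ be the load of $\FF$. By cutting at prefix sums, partition $\FF$ into at most $1+\eta\,\mathrm{out}_h$ groups of load at most $1+1/\eta$ each. Each pair $e=(h,\GG)$ of a source and one of its groups is an \emph{action}. Put $z_e=z_h$, and let $q_{ei}$ be $q_{hi}$ for $i\in\GG$ and $0$ otherwise. The action is \emph{primary} if $h\in\GG$.
\item Select a set $H$ of actions, each $e$ with probability $\eta z_e$, pairwise independently and with fresh randomness. Add their sources, except $*$, to $\SS$. Replace each $z_i$, $i\in\FF$, by $z_i'=z_i\pos{1-\sum_{e\in H}q_{ei}}$.
\end{enumerate}
After the last stage, add each $i\in\FF$ to $\SS$ with probability $z_i$, pairwise independently.

The sum in step 1 is continuous and nondecreasing in $r_i$. It tends to $z_i$ as $r_i\to0$ and, because of the dummy, eventually reaches $1$. So $r_i$ exists. In both cases $q_{ii}=1$, and
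\begin{equation}\label{eq:kernel}
 q_{hi}>0\ \Rightarrow\ d(h,i)\le r_i(1-\hat Pq_{hi}),\qquad
 q_{hi}<1\ \Rightarrow\ d(h,i)\ge r_i(1-\hat Pq_{hi}).
\end{equation}
The sum is piecewise linear in $1/r_i$, with breakpoints at $r_i=d(h,i)$ and $r_i=d(h,i)/(1-\hat P)$. We find $r_i$ exactly by evaluating at the breakpoints and interpolating. There are constantly many stages, so all numbers have polynomial length, and Lemma~\ref{lem:pairwise} lists all executions in $O_\delta(1)$ rounds.

\subsection{Algorithm Properties}

Fix the state before a stage. We have $\sum_ez_eq_{ei}=1$, and the primary action of $i$ contributes $z_i$ to this sum. Let $c_i=\pos{\sum_{e\in H}q_{ei}-1}$, so that $z_i'=z_i(1-\sum_{e\in H}q_{ei}+c_i)$.

\begin{lemma}\label{lem:basic}
For every $i\in\FF$,
\[
 \E\,c_i\le\eta^2(1-z_i),\qquad \E\,z_i'\le(1-\eta/2)z_i,\qquad \E\,z_i'(1-z_i')\le(1+\eta)z_i(1-z_i).
\]
\end{lemma}
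\begin{proof}
By Bonferroni's inequality, $c_i$ is at most the sum of $q_{ei}q_{e'i}$ over unordered pairs in $H$. This has mean at most $\eta^2(1-z_i^2)/2$, which gives the first bound and then the second. For the third, the left side vanishes when the primary action of $i$ is selected. Otherwise $z_i'(1-z_i')\le z_i(1-z_i)+z_i(z_i-z_i')$, and $z_i-z_i'$ is at most the sum of $q_{ei}$ over the other selected actions. That sum has mean $\eta(1-z_i)$.
\end{proof}

Consequently, at every time,
\begin{equation}\label{eq:frac}
 \E\,z_i(1-z_i)\le e^\lambda y_i(1-y_i).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:round}(a)]
For an action $e$ with source $h$, let $\xi_e=\one[h\ne*]-\sum_iz_iq_{ei}$. A stage increases $|\SS|+|z|$ by at most $\sum_{e\in H}\xi_e+\sum_iz_ic_i$. Write $\mu=\mu(z)$. The second sum has mean at most $\eta^2\mu$.

The key identity is $\sum_hz_h\,\mathrm{out}_h=\sum_iz_i(1-z_i)=\mu$. It shows that the non-primary actions with source in $\FF$ have $\sum z_e\le\eta\mu$. Hence $\sum_{e\in H}\xi_e$ has mean at most $\eta(|z|+\eta\mu-|z|)=\eta^2\mu$.

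For a primary action, $\xi_e$ equals $1-z_h$ minus the load. So $\sum_ez_e|\xi_e|\le\mu+\eta\mu+\mu\le3\mu$. Since $|\xi_e|\le2/\eta$, pairwise independence bounds the variance of $\sum_{e\in H}\xi_e$ by $\eta\sum_ez_e\xi_e^2\le6\mu$. The number of facilities sampled after the last stage has mean $|z|$ and variance $\mu(z)$.

By~\eqref{eq:frac}, $|\SS|-|y|$ is thus at most the sum of a nonnegative variable of mean at most $2\eta^2Te^\lambda\mu(y)$ and a mean-zero martingale of variance at most $(6T+1)e^\lambda\mu(y)$. Therefore
\[
 \E\pos{|\SS|-|y|}\le2\eta\lambda e^\lambda\mu(y)+\sqrt{(6T+1)e^\lambda\mu(y)}\le\delta\mu(y)+C_\delta,
\]
provided that $4\eta\lambda e^\lambda\le\delta$ and $C_\delta\ge(6T+1)e^\lambda/(2\delta)$.
\end{proof}

\subsection{Algorithm Cost}

Fix a client $j$, and write $\pi=\pi_j$ and $d_i=d(j,i)$. Let $o$ be the facility at distance zero from $j$. If there is none, ignore the references to $o$ below and read $x_o=y_o=z_o=0$.

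For the analysis we track an assignment $x\le z$ with $x_*=0$, and put
\[
 m=\sum_ix_i\le1,\qquad V=\sum_ix_id_i,\qquad \beta=\min\{\pi,d(j,\SS)\},\qquad \phi_v=a(v,m)V+(1-m)\beta.
\]
Initially $x$ is an optimal assignment to $y$. So it is supported on $d_i\le\pi$, it has $x_o=y_o$, and $V+(1-m)\pi=\psi_j(y)$. In a stage, each $x_i$ is multiplied by the same factor as $z_i$. After that we set to zero the subset of coordinates other than $o$ that minimizes $\phi_v$. Thus $x_o=z_o$ throughout. All errors will be proportional to
\[
 \theta=(m-x_o)+z_o(1-z_o).
\]
Note that $V\le\pi\theta$.

Fix the state before a stage, and abbreviate $a=a(v,m)$ and $\phi=\phi_v$. For a source $h$, let $\Delta_h=\sum_ix_iq_{hi}$, $U_h=\sum_ix_iq_{hi}d_i$, and $\beta_h=\min\{\beta,d_h\}$. Define
\begin{align*}
 \Gamma_h^{\rm out}&=\Delta_h\beta_h-aU_h-2P\Delta_h(V-U_h),\\
 \Gamma_h^{\rm in}&=d_h-\sum_ix_i(1-q_{hi})\pos{d_h-ad_i}-\phi.
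\end{align*}
These are two upper bounds on the change of $\phi$ when $h$ alone acts on all of $\FF$. The next lemma is the analysis of a single opening from~\cite{OAI26,HMM26}. We need it for these explicit bounds, so Appendix~\ref{app:drift} derives it from the comparison inequality.

\begin{lemma}\label{lem:drift}
$\sum_h\bigl(x_h\Gamma_h^{\rm in}+(z_h-x_h)\Gamma_h^{\rm out}\bigr)\le vA''(v)(m-v)V+2\eta V$.
\end{lemma}

We now show that a whole stage behaves like a sum of single openings, up to an error proportional to $\theta$.

\begin{lemma}\label{lem:stage}
Let $\phi'$ be the value of $\phi_v$ after the stage. Then $\E\,\phi'\le\phi+\eta\,vA''(v)(m-v)V+O(\eta^2\pi\theta)$.
\end{lemma}
\begin{proof}
Mark each source $h$ with probability $x_h/z_h$ (zero if $z_h=0$), independently of each other and of $H$. An action is \emph{direct} if it is primary and its source is marked. For $e=(h,\GG)$, define $\Delta_e$, $U_e$ and $\Gamma_e^{\rm out}$ as above, with $q_{ei}$ in place of $q_{hi}$. If $h$ is unmarked, put $\gamma_e=\Gamma_e^{\rm out}$. If $h$ is marked, put
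\[
 \gamma_e=\sum_ix_iq_{ei}\pos{d_h-ad_i}+\one[e\text{ direct}]\Bigl(d_h-\sum_ix_i\pos{d_h-ad_i}-\phi\Bigr).
\]
The $\gamma_e$ of a marked source sum to $\Gamma_h^{\rm in}$. Those of an unmarked source sum to at most $\Gamma_h^{\rm out}$, because $\sum_e\Delta_eU_e\le\Delta_hU_h$. So $\E\sum_{e\in H}\gamma_e$ is at most $\eta$ times the bound in Lemma~\ref{lem:drift}.

Let $\omega_e=\Delta_e+\one[e\text{ direct}]$. A marked source has $d_h\le\pi$, so $|\gamma_e|=O(\pi\omega_e)$ for all $e$. We claim that
\begin{equation}\label{eq:batch}
 \phi'\le\phi+\sum_{e\in H}\gamma_e+O(\pi)\Bigl(c+\sum_{e,e'\in H,\ e\ne e'}\omega_e\omega_{e'}\Bigr),\qquad\text{where }c=\sum_ix_ic_i.
\end{equation}

\emph{Case 1: $H$ contains a direct action $e$, with source $h$.} Consider keeping only $o$ and the coordinates with $ad_i<d_h$. The new coefficient of $V$ is at most $a$, and the new $\beta$ is at most $d_h$. Hence
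\[
 \phi'\le d_h-\sum_ix_i\Bigl(1-\sum_{e'\in H}q_{e'i}\Bigr)\pos{d_h-ad_i}\le\phi+\gamma_e+\pi\sum_{e'\in H\setminus\{e\}}\Delta_{e'}.
\]
Since $\omega_e\ge1$ and $|\gamma_{e'}|=O(\pi\omega_{e'})$, this implies~\eqref{eq:batch}.

\emph{Case 2: $H$ contains no direct action.} Consider keeping all coordinates. Then $m$ falls by $\Delta=\sum_{e\in H}\Delta_e-c$, and $V$ falls by some $U$ between $\sum_{e\in H}U_e-\pi c$ and $\sum_{e\in H}U_e$. The new value $\beta'$ is at most $\beta$, and at most $\beta_h$ for each selected source $h$. Expanding the potential gives
\[
 \phi'-\phi\le\Delta\beta'-aU-2P\Delta V+2P\Delta U\le\sum_{e\in H}\Gamma_e^{\rm out}+3\pi c+\pi\sum_{e,e'\in H,\ e\ne e'}\Delta_e\Delta_{e'}.
\]
As $U_e\le V$, every action that is not direct has $\Gamma_e^{\rm out}\le\gamma_e$. This proves~\eqref{eq:batch}.

It remains to bound the mean of the error. Lemma~\ref{lem:basic} gives $\E\,c\le\eta^2\sum_ix_i(1-z_i)\le\eta^2\theta$. Put $\bar\omega_e=z_e\E\,\omega_e$, so that $\sum_e\bar\omega_e=2m\le2$. The primary action of $o$ has $\bar\omega_e\ge x_o+z_ox_o$, so the $\bar\omega_e$ of all other actions sum to at most $2\theta$. Every pair of distinct actions contains one of these others. Also $\omega_e$ and $\omega_{e'}$ are independent for $e\ne e'$, since a source has at most one primary action. So the double sum in~\eqref{eq:batch} has mean $\eta^2\sum_{e\ne e'}\bar\omega_e\bar\omega_{e'}\le8\eta^2\theta$.
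\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:round}(b)]
Since $v_{\tau-1}=(1+\eta)v$ and $\partial_va(v,m)=A''(v)(m-v)$, the state before stage $\tau$ satisfies
\[
 \phi_{v_{\tau-1}}=\phi_v+\eta\,vA''(v)(m-v)V+O(\eta^2V).
\]
By Lemma~\ref{lem:stage}, the expected value of $\phi_{v_\tau}$ after the stage exceeds $\phi_{v_{\tau-1}}$ before it by at most $O(\eta^2\pi\theta)$. The mass $m-x_o$ starts at no more than $1-y_o$ and never grows. With~\eqref{eq:frac}, this gives $\E\,\theta\le2e^\lambda(1-y_o)$ at all times. Initially $v_0=1$ and $\phi_1\le(1+2/e)\psi_j(y)$. So after the last stage,
\[
 \E\,\phi_{v_T}\le(1+2/e)\psi_j(y)+O(\eta\lambda e^\lambda)\,\pi(1-y_o).
\]
The final sampling opens $o$ with probability $x_o$. So the conditional expected cost of $j$ is at most $(1-x_o)\beta\le\phi_{v_T}+\pi(m-x_o)$. By the second bound of Lemma~\ref{lem:basic}, $\E(m-x_o)\le e^{-\lambda/2}(1-y_o)$ at this time. Choose $\lambda$ with $e^{-\lambda/2}\le\delta/2$, and then $\eta$ small enough.
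\end{proof}

\section{$k$-Median Algorithms Opening $k$ Centers}\label{sec:final}

Set $\delta=\eps^2/(2KK')$ and $t_0=2+C_\delta/\eps^2$, where we may assume $K,K'\ge1$. We try all guesses $(W,t)$ in parallel, discard the outputs with more than $k$ centers, and return the cheapest one left (or any single facility, if none is left). The resource bounds hold for every guess, so it suffices to analyze the output for a correct one.

\subsection{Proof of Theorem~\ref{thm:main}}

The optimum lies between some distance $d(i,j)$ and $n\,d(i,j)$. So one of the numbers $2^\ell d(i,j)$ with $0\le\ell\le\lceil\log_2n\rceil$ is a valid $W$.

\paragraph{Case $t\le t_0$.}
List and repair all $n^{O_\eps(1)}$ sets $\SS$ with $|\SS\triangle\BB|\le Kt$. One of them is $\OO'$. Its repair adds $O(\eps t)<t/2$ facilities, hence at most $s$, and yields cost at most $\opt+O(\eps W)$.

\paragraph{Case $t>t_0$.}
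Compute $y$ by Theorem~\ref{thm:lp}. Then $\mu(y)\le\|y-\one_\BB\|_1\le K't$, and by Theorem~\ref{thm:anchor}(a),
\[
 \sum_{j\in J}w_j\pi_j(1-y(j,0))\le KW+\frac{KW}t\sum_{b\in\BB}(1-y_b)\le2KK'W.
\]
So the random set of Theorem~\ref{thm:round} satisfies
\[
 \E\pos{|\SS|-|y|}\le2\eps^2t,\qquad \E\,\Psi(\SS)\le Z:=(1+2/e)\Psi(y)+\eps^2W.
\]
By Markov's inequality, $|\SS|>|y|+t/8$ has probability at most $16\eps^2$, and $\Psi(\SS)>(1+\eps)Z$ has probability at most $1-\eps/2$. With probability at least $\eps/4$ neither happens. In that case
\[
 \kappa+\Psi(\SS)\le(1+2/e+O(\eps))\,\opt,
\]
and the repaired set has at most $k-t/2+t/8+O(\eps t)\le k$ centers. We list and repair all sets in the support of $\SS$, and so find such a set.

The independent set and the relaxation take $O_\eps(\log n)$ rounds. All other steps take $O_\eps(1)$ rounds. \qed

\subsection{Proof of Theorem~\ref{thm:work}}

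The proof above enumerates in three places: the guess $W$, the support of $\SS$, and the sets near $\BB$. The following lemma, proved in Appendix~\ref{app:few}, replaces the last of these.

\begin{lemma}\label{lem:few}
Let $t\le t_0$. With $O_\eps(n^2)$ work, $O_\eps(\log^2n)$ depth, and success probability $\Omega_\eps(1)$, we can find a set $\SS$ with $|\SS|\le k-s$ and $\Psi(\SS)\le(1+2/e)\Psi(\OO')+O(\eps W)$.
\end{lemma}

To guess $W$, compute a minimum spanning tree of $D$ by Bor\r uvka's algorithm, with $O(n^2\log n)$ work and $O(\log^2n)$ depth. Let $\Lambda$ be the larger of $\max_jd(j,\FF)$ and the length of the $k$-th longest tree edge (zero if there is none). Deleting the $k$ longest edges leaves $k+1$ components whose mutual distances are at least that length. Clients from two of them share an optimal center, so $\opt\ge\Lambda$. Deleting only the $k-1$ longest edges and opening a nearest facility for each component shows $\opt\le n^2\Lambda$. So $O(\log n)$ values of $W$, and $O(\log^2n)$ pairs $(W,t)$, suffice.

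For each pair, the following steps take $O_\eps(n^2\log n)$ work and $O_\eps(\log^2n)$ depth.
\begin{itemize}
\item The anchors are found by $O(\log n)$ phases of Luby's randomized algorithm, which succeed with high probability. The facilities $b_c$ take $O(n^2)$ work in total, as the sets $N_c$ are disjoint.
\item After sorting the distances from each point once, an iteration of Section~\ref{sec:lp} consists of $O(n)$ sums and prefix sums of length $O(n)$.
\item In a stage of Section~\ref{sec:round}, each $r_i$ is found by binary search among its breakpoints. We sample one execution with independent coins.
\end{itemize}
For $t\le t_0$ we use Lemma~\ref{lem:few} instead of the last two steps, and repair its output as we repaired $\OO'$. In both cases a correct guess succeeds with probability $\Omega_\eps(1)$. Running $O_\eps(1)$ independent copies raises this to $2/3$. \qed

\appendix

\section{The Comparison Inequality Bounds a Single Opening}\label{app:drift}

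\begin{theorem}[{OpenAI~\cite[Theorem 4.1]{OAI26}, also proved in~\cite[Theorem 3.4]{HMM26}}]\label{thm:compare}
Let $v\in[0,1]$, $P=A'(v)/2$ and $a_0=A(v)-1-2vP$. On a finite index set, let $x_i,d_i,r_i\ge0$ and $q_{hi},\sigma_i\in[0,1]$. Suppose that $m=\sum_ix_i\le1$, that $V=\sum_ix_id_i>0$, and that $r_i(1-Pq_{hi})\le d_h+d_i$ whenever $q_{hi}<1$. Put $a=1+a_0+2Pm=a(v,m)$ and
\[
 \nu_i=\sum_hx_hq_{hi},\qquad \ell_i=V+md_i,\qquad Q=\sum_{h,i}x_hx_i(1-q_{hi})\pos{d_h-ad_i}.
\]
Then
\[
 X:=\sum_ix_i\Bigl((1-P\sigma_i)\bigl((m-\nu_i)r_i-\ell_i\bigr)+\nu_i\bigl(a_0d_i+(2-\sigma_i)P\ell_i\bigr)\Bigr)-Q\ \le\ 2P(m-v)^2V.
\]
\end{theorem}

This is the statement in~\cite{HMM26} for the distribution $x_i/m$, the distances $md_i/V$ and the radii $mr_i/V$, multiplied by $mV$. The calculation below follows the proof of~\cite[Lemma 3.3]{HMM26}.

\begin{proof}[Proof of Lemma~\ref{lem:drift}]
Take the support of $x$ as the index set. The hypothesis on $r_i$ follows from~\eqref{eq:kernel}, $\hat P\le P$, and the triangle inequality. Summing over all sources, $\sum_h(z_h-x_h)q_{hi}=1-\nu_i$. Choose $\sigma_i\in[0,1]$ with $\sum_h(z_h-x_h)q_{hi}^2=\sigma_i(1-\nu_i)$.

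If $q_{hi}>0$, then~\eqref{eq:kernel} gives $\beta_h\le d_i+r_i(1-\hat Pq_{hi})$. Also $\beta_h\le\beta$ and $1-\nu_i=(1-m)+(m-\nu_i)$. Hence
\[
 \sum_h(z_h-x_h)q_{hi}\beta_h\le(1-m)\beta+(m-\nu_i)\bigl(d_i+r_i(1-\hat P\sigma_i)\bigr).
\]
The inequality $2q_{hi}q_{hi'}\le q_{hi}^2+q_{hi'}^2$ gives $2\Delta_hU_h\le\sum_ix_iq_{hi}^2\ell_i$. Therefore
\begin{align*}
 \sum_h(z_h-x_h)\Gamma_h^{\rm out}\le m(1-m)\beta+\sum_ix_i\Bigl(&(m-\nu_i)\bigl(d_i+r_i(1-\hat P\sigma_i)\bigr)\\
 &-(1-\nu_i)(ad_i+2PV)+P\sigma_i(1-\nu_i)\ell_i\Bigr).
\end{align*}
On the other hand, $\sum_hx_h\Gamma_h^{\rm in}=V-Q-maV-m(1-m)\beta$. Add the two, and use $(a-1)d_i+2PV=a_0d_i+2P\ell_i$ and $\sum_ix_i\ell_i=2mV$. The left side of the lemma is then at most
\begin{equation}\label{eq:collect}
 \bigl(1+3m-(1+m)a-2Pm\bigr)V+X+(P-\hat P)\sum_ix_i(m-\nu_i)r_i.
\end{equation}
By~\eqref{eq:ode} and its derivative, the first coefficient equals $vA''(v)(m-v)-2P(m-v)^2$. If $V>0$, Theorem~\ref{thm:compare} gives $X\le2P(m-v)^2V$. If $V=0$, then $x$ is supported on $o$, and $X=0$. Finally, \eqref{eq:kernel} gives $(1-q_{hi})r_i\le d_h+d_i$, so $(m-\nu_i)r_i\le\ell_i$. The last term of~\eqref{eq:collect} is thus at most $2\eta V$.
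\end{proof}

\section{Proof of Lemma~\ref{lem:few}}\label{app:few}

We combine color coding~\cite{AYZ95} with the leader technique of Cohen-Addad et al.~\cite{CGKLL19}. Scale so that $W=1$, and let $R=\lceil Kt_0\rceil=O_\eps(1)$. Write $\UU=\BB\setminus\OO'$ and $\OO'\setminus\BB=\{o_1,\dots,o_p\}$, so $|\UU|+p\le R$. We will close $|\UU|$ members of $\BB$ and open one facility in each of $p$ \emph{slots}. Split $\Psi=\Psi_0+\Psi_1$ into the costs of $D_0$ and of $\BB$. Below, to guess means to try all possibilities in parallel.

\paragraph{Sampling.}
Let $\Pi=\sum_{j\in D_0}\pi_j\le K$. Draw $M=O_\eps(\log n)$ clients of $D_0$ independently, $j$ with probability $\pi_j/\Pi$, and give a drawn client the weight $\hat w_j=\Pi/(M\pi_j)$. Let $\hat\Psi_0$ be the cost of this sample. Each of its terms lies in $[0,K/M]$. By Hoeffding's inequality and a union bound, with probability at least $1/2$ we have $|\hat\Psi_0(\SS)-\Psi_0(\SS)|\le\eps$ for all $\SS$ with $|\SS\triangle\BB|\le R$. By Theorem~\ref{thm:anchor}(a), the total weight $\hat w$ of the sample is $O_\eps(n)$. If $D_0$ is empty, we skip everything that concerns the sample.

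A member of $\BB$ is \emph{relevant} if it is among the $R+1$ members nearest to some sampled client, with ties broken in a fixed way. Guess $p$, $|\UU|$, and the relevant members of $\UU$. For a sampled client $j$, this determines $\pi_j'=\min\{\pi_j,d(j,\BB\setminus\UU)\}$. The value is the same if $\UU$ is replaced by any set of equal size with the same relevant members.

\paragraph{Closing anchors.}
Color the irrelevant members of $\BB$ independently and uniformly with $0,\dots,R$. With probability at least $(R+1)^{-2R}$, the irrelevant members of $\UU$ get the colors $1,2,\dots$ in order, and every irrelevant member of $\BB\cap\OO'$ that serves a member of $\UU$ gets color $0$. Then we know disjoint \emph{classes}, each containing exactly one member of $\UU$: a singleton for a relevant member, and a color class for an irrelevant one. Let $\BB_0$ be the rest of $\BB$. For each class, guess whether its member of $\UU$ is served in $\OO'$ from $\BB_0$ or by some $o_l$. In the second case, assign the class to slot $l$.

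In a class served from $\BB_0$, close a member $b$ that minimizes $w_b\psi_b(\BB_0)$. If slot $l$ opens $i$, then in each class assigned to $l$ close a member that minimizes $w_b\psi_b(\{i\})$. Let $\ell_l(i)$ be the sum of these minima. Since $\ell_l(o_l)\le\Psi(\OO')\le2$, we can guess a multiple $\hat\ell_l$ of $\eps/R$ with $\ell_l(o_l)\le\hat\ell_l\le\ell_l(o_l)+\eps/R$. As long as each slot $l$ opens a facility $i$ with $\ell_l(i)\le\hat\ell_l$, the resulting set satisfies
\begin{equation}\label{eq:psi1}
 \Psi_1(\SS)\le\Psi_1(\OO')+\eps.
\end{equation}

\paragraph{Leaders.}
For each slot $l$, guess the sampled client $j_l$ nearest to $o_l$. Also guess $r_l$, the least number of the form $(1+\eps)^a\eps/\hat w$ with integer $a\ge0$ that is at least $d(j_l,o_l)$. If $d(j_l,o_l)>K$, take $r_l=\infty$ instead. Define
\[
 \FF_l=\{i:d(i,j_l)\le r_l,\ \ell_l(i)\le\hat\ell_l\}\ni o_l,\qquad \beta_j=\min\bigl\{\pi_j',\ \min_l\,(d(j,j_l)+r_l)\bigr\}.
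\]
If a sampled client $j$ pays less than $\pi_j'\le K$ in $\OO'$, it is served by some $o_l$, and $d(j_l,o_l)\le d(j,o_l)$. So in all cases $\psi_j(\OO')\le\beta_j\le(3+\eps)\psi_j(\OO')+\eps/\hat w$.

The function $g(\XX)=\sum_j\hat w_j\pos{\beta_j-d(j,\XX)}$ is monotone and submodular, with values in $[0,K]$. Put $g^*=g(\{o_1,\dots,o_p\})=\sum_j\hat w_j\beta_j-\hat\Psi_0(\OO')$. If we open a set $\XX$ with one facility from each $\FF_l$, then $\hat\Psi_0(\SS)\le\sum_j\hat w_j\beta_j-g(\XX)$. So any such $\XX$ with $g(\XX)\ge(1-1/e)g^*-\eps$ gives
\begin{equation}\label{eq:psi0}
 \hat\Psi_0(\SS)\le(1+2/e+\eps)\hat\Psi_0(\OO')+2\eps.
\end{equation}

\paragraph{Filling the slots.}
We find $\XX$ by $T=\lceil R^3K/\eps\rceil$ steps of continuous greedy~\cite{CCPV11}. Give each slot an independent uniform index $\sigma_l\in\{1,\dots,T\}$. Step $\tau$ picks one facility $i_{l,\tau}\in\FF_l$ for each slot, and $\XX_\tau$ denotes the random set $\{i_{l,\sigma_l}:\sigma_l\le\tau\}$. We pick $i_{l,\tau+1}$ to maximize the expected marginal value with respect to $\XX_\tau$. These $p$ maxima sum to at least $g^*-\E\,g(\XX_\tau)$. Conditioning on $\sigma_l=\tau+1$ removes slot $l$ from $\XX_\tau$, which can only increase a marginal value. Two slots have index $\tau+1$ with probability at most $p^2/T^2$. Hence
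\[
 \E\,g(\XX_{\tau+1})-\E\,g(\XX_\tau)\ge\frac{g^*-\E\,g(\XX_\tau)}T-\frac{p^3K}{T^2},
\]
and so $\E\,g(\XX_T)\ge(1-1/e)g^*-\eps$. There are only $T^p=O_\eps(1)$ outcomes, so we compute all expectations exactly and take the best outcome as $\XX$.

\paragraph{Putting things together.}
Among the sets produced with $|\SS|\le k-s$ and $|\SS\triangle\BB|\le R$, return one that minimizes $\hat\Psi_0+\Psi_1$. By~\eqref{eq:psi1}, \eqref{eq:psi0} and the accuracy of the sample, it has the claimed cost.

With $O_\eps(n^2)$ work we tabulate, for every facility $i$ and every color, the distance from $i$ to that color class and the member $b$ of the class minimizing $w_b\psi_b(\{i\})$. After that, each of the $(\log n)^{O_\eps(1)}$ guesses takes $n(\log n)^{O_\eps(1)}$ work and $O_\eps(\log n)$ depth. This includes evaluating $\Psi_1$, to which only the at most $R$ closed members of $\BB$ contribute. The total work is $O_\eps(n^2)$. \qed

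\end{document}
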